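\documentclass{amsart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\UBD}{\mathrm{UBD}}

\begin{document}

\title[A Short Proof of Finite Convergence for OA with ECP Cuts]{A Short Proof of Finite Convergence for Outer Approximation with Extended Cutting Planes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Outer approximation is a standard method for convex mixed-integer nonlinear programming, but it can cycle if a constraint qualification fails in a subproblem. Tamm and Kronqvist showed that extended cutting planes restore finite convergence, provided that a constraint qualification holds for the optimal integer assignments. In this paper, we give a short and direct proof of their theorem by comparing two iterations with the same integer assignment. If the first adds outer approximation cuts, the second is the final iteration. If the first adds an extended cutting plane, the two iterates are at least a fixed distance apart. The proof uses no convergence theorem for either underlying algorithm, no subsequences and no restarts, and it gives an explicit, problem-dependent iteration bound. It only requires Lagrange multipliers to exist for the optimal assignments, and we show that this condition is also necessary.
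\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}
Mixed-integer nonlinear programming (MINLP) combines discrete decisions with nonlinear constraints; a survey is given in \cite{belotti}. When the constraint functions are convex, each of their linearizations gives a valid inequality, and the problem can be solved through a sequence of mixed-integer linear programming (MILP) relaxations. The outer approximation (OA) algorithm of Duran \& Grossmann \cite{duran} and Fletcher \& Leyffer \cite{fletcher} linearizes at the solution of a nonlinear programming (NLP) subproblem in which the integer variables are fixed. The extended cutting plane (ECP) algorithm \cite{westerlund}, which descends from Kelley's method \cite{kelley}, linearizes at the MILP solution itself.

The two algorithms come with different guarantees. The ECP algorithm needs no constraint qualification, but in general it reaches a solution only in the limit. The OA algorithm is finite if the subproblems satisfy a constraint qualification and are solved exactly. Otherwise it may cycle, returning to one integer assignment forever. Inexact subproblem solutions are studied in \cite{li}, and a conic problem for which no polyhedral relaxation suffices is given in \cite[Sec.~6]{lubin}.

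The use of ECP cuts against cycling was suggested in \cite{kronqvist} and analysed by Tamm \& Kronqvist \cite{tamm}. Their main result \cite[Thm.~7]{tamm} states that a combination of OA and ECP cuts converges finitely even if a constraint qualification is assumed only for the optimal integer assignments. Their proof, the only earlier one that we know of, has three stages. Infeasible assignments are first removed by means of \cite[Lemma~1]{fletcher}. Next, the convergence theorem for the ECP algorithm is applied to a subsequence of iterates, and a comparison with the best suboptimal objective value shows that an optimal assignment is reached. Finally, the algorithm is restarted until some optimal assignment is repeated.

In this paper, we replace these stages by a count of the visits to one fixed assignment. The two ingredients are classical. One is the first-order optimality argument behind the OA algorithm \cite{duran, fletcher, bonami}, which we prove once and apply to both feasible and infeasible subproblems. The other is the observation, from Kelley's convergence proof \cite{kelley}, that a violated cut keeps all later iterates at a distance proportional to the violation. The simplification comes from combining it with the fact that no MILP solution has an objective value above the optimum. For a suboptimal assignment, this bounds the violation away from zero, so there is no limit to analyse and no need to show that an optimal assignment is ever reached.

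Section~\ref{sec:background} states the problem and the algorithm and introduces a running example. Section~\ref{sec:CQ} explains what is needed from a constraint qualification. Section~\ref{sec:theory} contains the proof of finite convergence, followed by a converse that is not needed for the proof. Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}
The setting is that of \cite{tamm}. The problem to be solved is
\begin{equation}\label{eq:P}\tag{$P$}
    \begin{array}{rl}
        \min & f(x, y) = c^\top x + d^\top y \\
        \text{s.t.} & g(x, y) \leq 0, \quad x \in \X, \quad y \in \Y,
    \end{array}
\end{equation}
where $\X \subset \R^n$ is a nonempty compact polyhedron, $\Y \subset \Z^m$ is finite, and $g \colon \R^{n+m} \to \R^p$ has convex and continuously differentiable components. We write $\F$ for the feasible set and $f^*$ for the optimal value, with $f^* = \infty$ if $\F$ is empty. The set of assignments $y$ that occur in optimal solutions is $\Y^*$, and NLP($y$) is the problem \eqref{eq:P} with $y$ fixed. The gradient cut for $g_i$ at $\bar{z} = (\bar{x}, \bar{y})$ is the inequality
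\[
    g_i(\bar{z}) + \nabla g_i(\bar{z})^\top (z - \bar{z}) \leq 0
\]
in $z = (x, y)$. By convexity, its left-hand side is at most $g_i(z)$, so it holds on $\F$.

An infeasible NLP($y$) is replaced by the feasibility problem
\begin{equation}\label{eq:feas}\tag{F($y$)}
    \begin{array}{rl}
        \min & w^\top s \\
        \text{s.t.} & g(x, y) - Bs \leq 0, \quad x \in \X, \quad s \in \R^q_+,
    \end{array}
\end{equation}
where $w$ is a positive vector and $B$ is a nonnegative matrix without zero rows. A single column of ones minimizes the largest violation, as in \cite{warm}, and $B = I$ minimizes a weighted sum of violations. Zero rows are treated in Remark~\ref{rem:hard}. Since $\X$ is compact and $w > 0$, the minimum is attained. It is positive, because $s = 0$ would make NLP($y$) feasible.

The adapted OA algorithm of \cite[Sec.~6.2]{tamm} starts from any MILP relaxation with feasible set $\F \subset \Omega_0 \subset \X \times \Y$. It keeps the objective value $\UBD$ of the best known feasible point, with $\UBD = \infty$ if there is none. Iteration $k$ computes a minimizer $(x^k, y^k)$ of $f$ over $\Omega_k$. The algorithm stops if $\Omega_k$ is empty or if $f(x^k, y^k) = \UBD$. Otherwise, we say that iteration $k$ \emph{visits} $y = y^k$, and $\Omega_{k+1}$ is obtained from $\Omega_k$ by one of three rules.
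\begin{enumerate}[(i)]
    \item \emph{NLP($y$) is infeasible.} Find an optimal solution $(\bar{x}, \bar{s})$ of \eqref{eq:feas}, and add the gradient cuts at $(\bar{x}, y)$ for the constraints active in \eqref{eq:feas}.
    \item \emph{The assignment $y$ belongs to $\Y^*$.} Find an optimal solution $\bar{x}$ of NLP($y$), add the gradient cuts at $(\bar{x}, y)$ for the active constraints, and set $\UBD = f(\bar{x}, y) = f^*$.
    \item \emph{NLP($y$) is feasible and $y \notin \Y^*$.} Add the gradient cut at $(x^k, y)$ for an index $i$ that maximizes $g_i(x^k, y)$.
\end{enumerate}
The cuts in (i) and (ii) are OA cuts, and the cut in (iii) is an ECP cut. Linearizing further constraints does not affect any proof below. Since $\F \subset \Omega_k$, every iterate satisfies
\begin{equation}\label{eq:bounds}
    f(x^k, y^k) \leq f^* \leq \UBD.
\end{equation}
Hence the algorithm can only stop with an optimal solution, or with the correct conclusion that \eqref{eq:P} is infeasible.

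\subsection{Running example}
For $\varepsilon \in [0, 1)$, the results will be illustrated on
\begin{equation}\label{eq:example}
    \begin{array}{rl}
        \min & -x + (1 - \varepsilon) y \\
        \text{s.t.} & x^2 - y \leq 0, \quad x \in [0, 1], \quad y \in \{0, 1\},
    \end{array}
\end{equation}
with $\Omega_0 = \X \times \Y$. The subproblem NLP($1$) satisfies Slater's condition and has value $-\varepsilon$. The subproblem NLP($0$) has the single feasible point $x = 0$, with value $0$. The first MILP solution is $(1, 0)$, and the OA cut at $(0, 0)$ is the redundant inequality $y \geq 0$. The standard OA algorithm therefore cycles.

\section{Constraint qualifications and multipliers}\label{sec:CQ}
Constraint qualifications enter the proof only through the multipliers that they provide. Both NLP($y$) and \eqref{eq:feas} have the form
\begin{equation}\label{eq:C}\tag{$C$}
    \varphi^* = \min \{\varphi(v) \colon h(v) \leq 0, \ v \in V\},
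\end{equation}
where $\varphi$ is affine, $h$ is convex and differentiable, and $V$ is a polyhedron. For finite $\varphi^*$, a \emph{multiplier} is a vector $\lambda \geq 0$ such that
\begin{equation}\label{eq:multiplier}
    \varphi(v) + \lambda^\top h(v) \geq \varphi^* \quad \text{for all } v \in V.
\end{equation}

Suppose that some constraint qualification, for instance Abadie's, holds at one optimal solution $u$. The Karush--Kuhn--Tucker conditions then give $\lambda \geq 0$ with $\lambda^\top h(u) = 0$ and $\nabla(\varphi + \lambda^\top h)(u)^\top (v - u) \geq 0$ for all $v \in V$. By convexity, $\lambda$ is a multiplier. In particular, if $\varphi^*$ is finite and $h(v) < 0$ for some $v \in V$, then a multiplier exists; this is Slater's theorem \cite[Sec.~28]{rockafellar}. Taking $s$ large, we see that \eqref{eq:feas} always has a multiplier.

\section{Finite convergence and a converse}\label{sec:theory}
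We first prove that multipliers for the optimal assignments are sufficient for finite convergence, and then that they are necessary.

\subsection{Finite convergence of the adapted algorithm}\label{subsec:finite}
The only lemma that we need says that linearizing at an optimal solution does not lower the optimal value. This is the standard argument for the OA algorithm; compare \cite[Thm.~2]{fletcher}, \cite[Sec.~2]{lubin} and \cite[Lemma~6]{tamm}.

\begin{lemma}\label{lem:linearization}
    Assume that \eqref{eq:C} has a multiplier $\lambda$, and let $u$ be any optimal solution. If $v \in V$ satisfies $h_i(u) + \nabla h_i(u)^\top (v - u) \leq 0$ for all $i$ with $h_i(u) = 0$, then $\varphi(v) \geq \varphi^*$.
\end{lemma}
\begin{proof}
    At $u$, inequality \eqref{eq:multiplier} gives $\lambda^\top h(u) \geq 0$. Since $h(u) \leq 0$, it follows that $\lambda_i = 0$ unless $h_i(u) = 0$, and that $u$ minimizes $\varphi + \lambda^\top h$ over $V$. The derivative of this function at $u$ in the direction $v - u$ is therefore nonnegative, so
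    \[
        \varphi(v) - \varphi(u) \geq - \sum_i \lambda_i \nabla h_i(u)^\top (v - u) \geq 0. \qedhere
    \]
\end{proof}

We can now prove the theorem of Tamm \& Kronqvist. By Section~\ref{sec:CQ}, the hypothesis below holds whenever each NLP($y$) with $y \in \Y^*$ satisfies a constraint qualification at some optimal solution, even if it is not the solution that the algorithm finds. The statement thus contains \cite[Thm.~7]{tamm}.

\begin{theorem}\label{thm:finite}
    If NLP($y$) has a multiplier for every $y \in \Y^*$, then the adapted algorithm stops after finitely many iterations.
\end{theorem}
\begin{proof}
    Since $\Y$ is finite, it suffices to show that each $y \in \Y$ is visited finitely often. Suppose that iterations $j < k$ both visit $y$. Then $(x^k, y)$ satisfies the cuts added in iteration $j$.

    Under rule (i), these cuts say that $(x, s) = (x^k, 0)$ satisfies the linearized active constraints of \eqref{eq:feas}, because $s$ enters linearly. Lemma~\ref{lem:linearization} gives $0 \geq w^\top \bar{s} > 0$, which is impossible.

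    Under rule (ii), Lemma~\ref{lem:linearization} gives $f(x^k, y) \geq f^* = \UBD$. By \eqref{eq:bounds}, iteration $k$ then stops instead of visiting $y$, so this is also impossible.

    Under rule (iii), the compact set $K_y = \{x \in \X \colon f(x, y) \leq f^*\}$ contains no feasible point of NLP($y$), since $y \notin \Y^*$. Hence
    \[
        \delta_y := \min_{x \in K_y} \max_i g_i(x, y) > 0.
    \]
    Let $L > 0$ bound all $\|\nabla_x g_i\|_1$ on the compact set $\X \times \Y$. We have $x^j \in K_y$ by \eqref{eq:bounds}, so the ECP cut from iteration $j$, for the constraint $g_i$ say, gives
    \begin{equation}\label{eq:spacing}
        \delta_y \leq g_i(x^j, y) \leq \nabla_x g_i(x^j, y)^\top (x^j - x^k) \leq L \|x^j - x^k\|_\infty.
    \end{equation}
    Any two visits to $y$ thus take place at least $\delta_y / L$ apart. Since $\X$ is bounded, there are finitely many.
\end{proof}

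The proof also counts the iterations. Let $\delta$ be the smallest $\delta_y$ among the assignments under rule (iii), with the convention $\min \varnothing = \infty$. Enclose $\X$ in a cube of side $D$, and divide each side into $\lfloor LD/\delta \rfloor + 1$ equal parts. The small cubes have side less than $\delta / L$, so by \eqref{eq:spacing} each contains at most one visit to a given assignment. Assignments under rules (i) and (ii) are visited at most once. The number of MILP subproblems is therefore at most
\begin{equation}\label{eq:count}
    1 + |\Y| \, (1 + LD/\delta)^n.
\end{equation}

Tamm \& Kronqvist doubted that an iteration bound could be found \cite[Sec.~6.2]{tamm}. The next example confirms this doubt for bounds that depend only on $n$, $m$, $p$ and $|\Y|$.

\begin{example}
    Take $\varepsilon > 0$ in \eqref{eq:example}, so that $\Y^* = \{1\}$ and $\delta = \varepsilon^2$. For $a > 0$, the ECP cut at $(a, 0)$ is $2ax - y \leq a^2$, which for $y = 0$ reads $x \leq a/2$. Points with $y = 1$ have objective value at least $-\varepsilon$. Hence $(x^k, y^k) = (2^{-k}, 0)$ as long as $2^{-k} > \varepsilon$. The algorithm stops, but it needs at least $\log_2(1/\varepsilon)$ iterations.
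\end{example}

\begin{remark}\label{rem:fallback}
    Since $\Y^*$ is unknown in advance, the scheme recommended in \cite{tamm} takes a standard OA step at the first visit to an assignment and adds an ECP cut at each later visit. The same proof applies. For $y \in \Y^*$, the argument for rule (ii) excludes a second visit. For $y \notin \Y^*$, feasible or not, \eqref{eq:spacing} holds for any two visits after the first. In this scheme, the subproblems with $y \notin \Y^*$ may even be solved with arbitrary errors, as long as $\UBD$ is only updated at feasible points.
\end{remark}

\begin{remark}\label{rem:hard}
    The feasibility problems of \cite{fletcher} may leave some constraints unrelaxed, which corresponds to zero rows in $B$. The proof of Theorem~\ref{thm:finite} is unchanged, provided that \eqref{eq:feas} remains feasible and has a multiplier. For this variant, some such condition is needed by any proof. Indeed, let $\X = [0, 1]$, $\Y = \{0, 1\}$, $f = y$, $g_1 = x^2 - 2y$ and $g_2 = 1 - x - 2y$. The only optimal assignment is $y = 1$, and it satisfies Slater's condition. If $g_1$ is left unrelaxed, then the cuts for $y = 0$ are always taken at $(0, 0)$ and never remove $(1, 0)$, so the algorithm cycles.
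\end{remark}

\subsection{Necessity of multipliers}\label{subsec:necessity}
Our second result shows that the hypothesis of Theorem~\ref{thm:finite} cannot be weakened. Its proof applies to any rule for selecting gradient cuts.

\begin{theorem}\label{thm:converse}
    If the adapted algorithm starts from $\Omega_0 = \X \times \Y$ and stops, then NLP($y$) has a multiplier for every $y \in \Y^*$.
\end{theorem}
\begin{proof}
    Fix $y \in \Y^*$. Let $\ell_t \leq 0$, $t = 1, \ldots, r$, be the cuts in the final MILP subproblem, where $\ell_t$ is a linearization of $g_{i(t)}$. This subproblem has value $f^*$ by \eqref{eq:bounds}. So does the linear program obtained by fixing $y$, since its feasible set contains an optimal solution of \eqref{eq:P}. Linear programming duality gives $\mu \geq 0$ with
    \[
        f(x, y) + \sum_{t=1}^r \mu_t \ell_t(x, y) \geq f^* \quad \text{for all } x \in \X.
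    \]
    Since $\ell_t \leq g_{i(t)}$, the numbers $\lambda_i = \sum_{t \colon i(t) = i} \mu_t$ form a multiplier.
\end{proof}

For an illustration, take $\varepsilon = 0$ in \eqref{eq:example}. Then $0 \in \Y^*$, but NLP($0$) has no multiplier, because for every $\lambda \geq 0$ we have $-x + \lambda x^2 < 0$ for small $x > 0$. The algorithm therefore never stops, although the other optimal assignment satisfies Slater's condition.

\section{Conclusion}\label{sec:conclusion}
We have given a direct proof of the finite convergence theorem of Tamm \& Kronqvist. An assignment that receives OA cuts is visited at most once, by Lemma~\ref{lem:linearization}, and the visits to any other assignment are uniformly separated, by \eqref{eq:spacing}. The same argument yields the bound \eqref{eq:count} and covers the fallback scheme intended for implementations. Together, Theorems~\ref{thm:finite} and~\ref{thm:converse} show that the algorithm, started from $\X \times \Y$, is finite exactly when the subproblem of every optimal assignment has a multiplier.

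\begin{thebibliography}{10}

\bibitem{belotti}
P.~Belotti, C.~Kirches, S.~Leyffer, J.~Linderoth, J.~Luedtke, and A.~Mahajan, \emph{Mixed-integer nonlinear optimization}, Acta Numer. \textbf{22} (2013), 1--131.

\bibitem{bonami}
P.~Bonami, L.~T. Biegler, A.~R. Conn, G.~Cornu{\'e}jols, I.~E. Grossmann, C.~D. Laird, J.~Lee, A.~Lodi, F.~Margot, N.~Sawaya, and A.~W{\"a}chter, \emph{An algorithmic framework for convex mixed integer nonlinear programs}, Discrete Optim. \textbf{5} (2008), no.~2, 186--204.

\bibitem{duran}
M.~A. Duran and I.~E. Grossmann, \emph{An outer-approximation algorithm for a class of mixed-integer nonlinear programs}, Math. Program. \textbf{36} (1986), no.~3, 307--339.

\bibitem{fletcher}
R.~Fletcher and S.~Leyffer, \emph{Solving mixed integer nonlinear programs by outer approximation}, Math. Program. \textbf{66} (1994), 327--349.

\bibitem{kelley}
J.~E. Kelley, Jr., \emph{The cutting-plane method for solving convex programs}, J. Soc. Indust. Appl. Math. \textbf{8} (1960), no.~4, 703--712.

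\bibitem{kronqvist}
J.~Kronqvist, D.~E. Bernal, and I.~E. Grossmann, \emph{Using regularization and second order information in outer approximation for convex {MINLP}}, Math. Program. \textbf{180} (2020), no.~1, 285--310.

\bibitem{li}
M.~Li and L.~N. Vicente, \emph{Inexact solution of {NLP} subproblems in {MINLP}}, J. Glob. Optim. \textbf{55} (2013), 877--899.

\bibitem{lubin}
M.~Lubin, E.~Yamangil, R.~Bent, and J.~P. Vielma, \emph{Polyhedral approximation in mixed-integer convex optimization}, Math. Program. \textbf{172} (2018), 139--168, arXiv:1607.03566.

\bibitem{rockafellar}
R.~T. Rockafellar, \emph{Convex analysis}, Princeton University Press, Princeton, 1970.

\bibitem{warm}
E.~Tamm, G.~Eichfelder, and J.~Kronqvist, \emph{Warm-starting outer approximation for parameterized convex {MINLP}}, 2025, arXiv:2507.08595.

\bibitem{tamm}
E.~Tamm and J.~Kronqvist, \emph{Separation, constraint qualifications, and cycling in outer approximation}, 2026, arXiv:2606.26897.

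\bibitem{westerlund}
T.~Westerlund and F.~Pettersson, \emph{An extended cutting plane method for solving convex {MINLP} problems}, Comput. Chem. Eng. \textbf{19} (1995), Suppl.~1, S131--S136.

\end{thebibliography}

\end{document}
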